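# Five Arcs Characterize Randomness in Circular Arc Graphs, and Four Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Gehlot and Laha test circular data for randomness by joining consecutive observations into arcs and examining the edge probability or the degree distribution of the intersection graph. In this paper, we determine how large a subgraph is needed to recognize dependence between the endpoints. For independent, identically distributed (i.i.d.) arcs whose endpoints have continuous marginals, we prove that the law of the graph on five arcs determines whether the two endpoints are i.i.d. Two numbers suffice: the edge probability and an explicit combination of eight five-vertex densities, which is always nonnegative. Five is best possible. We construct a dependent stationary Markov chain, with uniform marginals and a smooth positive transition density, for which every subgraph on at most four vertices has its null limiting density. A second such chain has exactly the null limiting degree distribution. Finally, we give a distribution-free graph test that is consistent against all dependence between consecutive observations, for stationary data with a continuous marginal and an ergodic sequence of arcs.

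## 1 Introduction

Most procedures for circular data assume that the observations form a random sample. A test of this assumption usually compares some feature of the data with its value under independence. It is therefore important to know whether dependent data can produce the same value.

Gehlot and Laha (2025) take their features from a graph. Given observations $\theta_1,\dots,\theta_{2n}$, they form the anticlockwise arcs $[\theta_{2j-1},\theta_{2j}]$ and join two arcs when they intersect. For i.i.d. continuous observations, this gives the *random circular arc graph* (RCAG), an analogue of the random interval graph of Scheinerman (1988). They show that its edge probability is $5/6$, and they find the limiting distribution of the normalized degree. Their formula simplifies to
$$F^*(x)=1-\sqrt{2(1-x)},\qquad 1/2\le x\le 1 .$$
Their RCAG-EP and RCAG-DD tests rest on these two necessary conditions for randomness. This leaves open whether either condition, or any finite list of subgraph densities, forces the endpoints of an arc to be independent.

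Such questions have sharp answers for other structures. The densities of edges and four-cycles characterize quasirandom graphs (Chung, Graham and Wilson, 1989), a fact that Grübel (2026) applies to testing. For bivariate data with continuous marginals, Yanagimoto (1970) improved on Hoeffding (1948) by showing that rank patterns of four points characterize independence. Three points are not enough; see also Král' and Pikhurko (2013). Bergsma and Dassios (2014), Chan et al. (2020) and Crudele, Dukes and Noel (2024) give single combinations of patterns that suffice, and Baringhaus and Grübel (2026) study the efficiency of pattern tests. These results do not answer our question, because a small intersection graph does not reveal the ranks of the endpoints. Diaconis, Holmes and Janson (2013) developed the limit theory of interval and circular arc graphs, which we use. We know of no earlier determination of the subgraph size that characterizes the RCAG.

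In this paper, we show that for endpoints with continuous marginals this size is exactly five. Sufficiency follows from an inequality for all circular arc graph limits (Theorems 2.2 and 2.4), and does not require a joint density. Necessity holds even among smooth densities arbitrarily close to the uniform one (Theorem 2.8). We also show that the entire degree distribution fails to characterize independence (Theorem 2.9).

Section 2 proves these results. Section 3 gives their consequences for the two existing tests and introduces a five-vertex test. Section 4 concludes.

## 2 Subgraphs of Random Circular Arc Graphs

### 2.1 Basic Definitions

Let $\mathbb T=\mathbb R/\mathbb Z$. A closed arc is specified by its initial point $x$ and its length $\ell\in[0,1]$, so the arcs form the compact space $\mathbb T\times[0,1]$. A pair $(x,y)\in\mathbb T^2$ defines the arc from $x$ to $y$ of length less than one.

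An *arc law* is a probability measure $\mu$ on arcs under which both endpoints have atomless distributions, called its marginals. We call $\mu$ *null* if it is the law of the arc defined by two i.i.d. points, and then write $\mu=\nu\otimes\nu$. Let $G(n,\mu)$ be the intersection graph of $n$ independent arcs with law $\mu$.

It is convenient to count non-edges. Put $W(A,B)=1$ if $A\cap B=\emptyset$, and $W(A,B)=0$ otherwise. For a graph $H$ and a finite measure $\mu$, define
$$t(H,\mu)=\int\prod_{ij\in E(H)}W(A_i,A_j)\prod_{i\in V(H)}d\mu(A_i),\qquad d(A)=\int W(A,B)\,d\mu(B).$$
By inclusion–exclusion and factorization over components, knowing the law of $G(k,\mu)$ is equivalent to knowing $t(H,\mu)$ for all connected $H$ with at most $k$ vertices. We write $P_k$ for the path on $k$ vertices, $D$ for $K_4$ minus an edge, and $+$ for disjoint union. The *paw* is a triangle with a pendant edge.

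The distribution function of the average of the two marginals preserves cyclic order and is injective outside a null set. Applying it to both endpoints changes neither the graph nor the property of being null. We call this *standardizing*. It makes the average marginal uniform. In particular, all null laws have the same densities $t(H)$, and $t(K_2)=1/6$ for them.

The following observation is as in Diaconis, Holmes and Janson (2013).

**Lemma 2.1.** *If probability measures $\mu_n$ on arcs converge weakly to an arc law $\mu$, then $t(H,\mu_n)\to t(H,\mu)$ for every $H$.*

*Proof.* The integrand is continuous unless two of the arcs share an endpoint, and this event has probability zero under the limit. ∎

### 2.2 An Inequality on Five Vertices

For a graph $H$ on four vertices, add a fifth vertex adjacent to all of them, and let $\hat t(H)$ be the density $t(\cdot,\mu)$ of the resulting graph. Define
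$$\begin{aligned}\Delta(\mu)={}&3\hat t(4K_1)-30\hat t(K_2+2K_1)+60\hat t(P_3+K_1)-20\hat t(K_3+K_1)\\&-20\hat t(K_{1,3})+15\hat t(C_4)+10\hat t(D)-10\hat t(K_4).\end{aligned}\tag{1}$$

For real $x\le y\le x+1$, let $g(x,y)$ be the mass of the arcs contained in the open arc $(x,y)$, and put $w=\sqrt{2g}$. Both functions are continuous when the marginals are atomless. We call $(x,y)$ *additive* if
$$w(x,z)+w(z,y)=w(x,y)\quad\text{for all }z\in[x,y].$$
If $\mu=\nu\otimes\nu$, then $w(x,y)=\nu((x,y))$, so every pair is additive.

The next proof identifies a monotone region with polynomial boundary from finitely many of its moments. Lovász and Szegedy (2011) use this idea for monotone graphons. Here the moments depend on an orientation that the graph does not record, and we remove that dependence by a cyclic symmetry.

**Theorem 2.2.** *Let $\mu$ be a finite measure on arcs with atomless marginals. Then $\Delta(\mu)\ge0$. Equality holds if and only if the complement of $\mu$-almost every arc is additive.*

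*Proof.* Fix an arc $A$ with complement $(x,y)$. Write $d=d(A)=g(x,y)$, $\alpha(z)=g(x,z)$ and $\beta(z)=g(z,y)$. Consider the following subsets of $[0,d]^2$:
$$\Omega=\bigcup_{x\le z\le y}[0,\alpha(z)]\times[0,\beta(z)],\qquad \Omega_0=\{(\alpha,\beta):\sqrt\alpha+\sqrt\beta\le\sqrt d\}.$$

Let $p_{i_1\dots i_k}$ be the mass of the tuples of $i_1+\dots+i_k$ arcs in $(x,y)$ such that the first $i_1$ lie entirely before the next $i_2$, these lie entirely before the next $i_3$, and so on. Arcs in the same block may intersect. Conditioning on the earliest endpoint in the second block gives
$$p_{ij}=\int_x^y\alpha(z)^i\,d\big(-\beta(z)^j\big)=ij\iint_\Omega\alpha^{i-1}\beta^{j-1}\,d\alpha\,d\beta .$$
The corresponding integral over $\Omega_0$ equals $d^{i+j}/\binom{2i+2j}{2i}$. Now let
$$R(\alpha,\beta)=d^2-2d(\alpha+\beta)+(\alpha-\beta)^2=\big(d-(\sqrt\alpha+\sqrt\beta)^2\big)\big(d-(\sqrt\alpha-\sqrt\beta)^2\big).$$
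Almost everywhere in the square, $R$ is positive on $\Omega_0$ and negative outside it. Also, $\iint_{\Omega_0}R=d^4/20$. Therefore
$$\delta(A):=\frac{d^4}{20}-d^2p_{11}+d(p_{21}+p_{12})-\frac{p_{31}+p_{13}}3+\frac{p_{22}}2=\iint_{\Omega\triangle\Omega_0}|R|\ \ge 0. \tag{2}$$
The curve $(\alpha(z),\beta(z))$ is continuous and monotone, and runs from $(0,d)$ to $(d,0)$. Hence $\delta(A)=0$ exactly when it lies on $\sqrt\alpha+\sqrt\beta=\sqrt d$, that is, when $(x,y)$ is additive.

It remains to show that $60\int\delta\,d\mu=\Delta$. Let $t_A(H)$ be the integral defining $t(H,\mu)$, restricted to arcs in $(x,y)$. Sorting disjoint arcs from left to right gives
$$\begin{aligned}
&t_A(K_2)=2p_{11},\qquad t_A(K_3)=6p_{111},\qquad t_A(K_4)=24p_{1111},\\
&t_A(P_3)=p_{21}+p_{12}+2p_{111},\\
&t_A(K_{1,3})=p_{31}+p_{13}+3(p_{211}+p_{112}),\\
&t_A(C_4)=2p_{22}+4p_{121}+8p_{1111},\\
&t_A(D)=2(p_{211}+p_{121}+p_{112})+12p_{1111}.
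\end{aligned}\tag{3}$$
Thus the first three terms of (2), integrated and multiplied by $60$, give the first line of (1).

The integrals of $p_{211}$, $p_{121}$ and $p_{112}$ over $A$ are equal. Indeed, once $A$ is included, each describes four blocks of sizes $2,1,1,1$ in cyclic order. Call the common value $X$, and put $Y=\int p_{1111}\,d\mu$. By (3), $Y=\hat t(K_4)/24$ and $X=\hat t(D)/6-2Y$. The last two terms of (2) therefore integrate to
$$-\frac{\hat t(K_{1,3})-6X}{3}+\frac{\hat t(C_4)-4X-8Y}{4}=-\frac{\hat t(K_{1,3})}3+\frac{\hat t(C_4)}4+\frac{\hat t(D)}6-\frac{\hat t(K_4)}6 .$$
Multiplying by $60$ gives the second line of (1). ∎

### 2.3 The Case of Equality

Theorem 2.2 gives additivity only for complements of arcs in the support of $\mu$. We now show that this is enough, even if $\mu$ is not assumed to have a density.

**Lemma 2.3.** *Let $\mu$ be a nonzero finite measure on arcs with atomless marginals. If $d>0$ almost everywhere and $\Delta(\mu)=0$, then $\mu=\nu\otimes\nu$ for a finite measure $\nu$.*

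*Proof.* After standardizing, the sum of the marginals is a multiple of Lebesgue measure. Lift $\mu$ periodically to the strip $\{(a,b):a\le b\le a+1\}$, and let $\Sigma$ be its closed support. Additivity is a closed condition, so Theorem 2.2 gives
$$(a,b)\in\Sigma\quad\Longrightarrow\quad(b,a+1)\text{ is additive}. \tag{4}$$
Let $Z=\{z:(z,z)\in\Sigma\}$. This is a closed periodic set.

**Step 1: $Z$ is nonempty.** Suppose that $(x,y)$ is additive and $w(x,y)>0$. Put $x'=\max\{z\in[x,y]:w(x,z)=0\}$, so that $x'<y$. Additivity gives $g(x',y)=g(x,y)$, so almost every arc in $(x,y)$ lies in $(x',y)$. Hence $g(x',z)=g(x,z)>0$ for all $z\in(x',y]$, and $x'\in Z$. Such pairs $(x,y)$ exist by (4), because $d>0$ almost everywhere.

**Step 2: $Z=\mathbb R$.** Suppose that $(z_1,z_2)$ is a component of $\mathbb R\setminus Z$, and put $o=z_2-1\in Z$. Almost every arc $[a,b]$ with $b\in(z_1,z_2)$ belongs to $\Sigma$ and has $w(b,a+1)>0$. The point of $Z$ that Step 1 produces from $(b,a+1)$ is at least $z_2$. Thus $a>o$ and $w(b,z_2)=0$. Since $(o,z_2)$ is additive by (4), we get $g(o,b)=g(o,z_2)$.

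However, $g(o,\cdot)$ is the continuous distribution function of the terminal point among arcs in $(o,z_2)$. The arcs whose terminal point maximizes it have mass zero. So the second marginal vanishes on $(z_1,z_2)$. By reflection, so does the first, which contradicts the standardization.

It follows that $w(x,y)>0$ whenever $x<y$. By (4), $w(x,y)+w(y,x+1)$ equals both $w(x,x+1)$ and $w(y,y+1)$. Hence there is a constant $L>0$ with
$$w(x,y)+w(y,x+1)=L \tag{5}$$
throughout the strip. Substituting (5) into (4) gives
$$w(a,z)=w(a,b)+w(b,z)\qquad\text{for }(a,b)\in\Sigma,\ b\le z\le a+1. \tag{6}$$

**Step 3: every open interval contains $a<b$ with $(a,b)\in\Sigma$.** Otherwise, almost all arcs in some interval of length less than one are single points. For any $N$, we can then divide it into $N$ intervals $(x,y)$ with $w(x,y)=c/\sqrt N$, where $c>0$ is fixed. By (5), the first marginal gives each of these mass at least
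$$g(x,x+1)-g(y,x+1)=Lw(x,y)-\tfrac12w(x,y)^2\ge\frac{Lc}{2\sqrt N}.$$
Summing and letting $N\to\infty$ contradicts the finiteness of $\mu$.

**Step 4: conclusion.** For $(a,b)\in\Sigma$ with $x<a<b<x+1$, equations (5) and (6) give $w(x,b)-w(x,a)=w(a,b)>0$. By Step 3, $w(x,\cdot)$ is therefore strictly increasing. For $(a,b)\in\Sigma$ and $a<b<z<z'<a+1$, equation (6) gives
$$\mu\big((a,b)\times(z,z')\big)=g(a,z')-g(b,z')-g(a,z)+g(b,z)=w(a,b)\big(w(b,z')-w(b,z)\big)>0. \tag{7}$$
With Step 3, this shows that $\Sigma$ is the whole strip. So every pair is additive, and $w(x,y)=\nu((x,y))$ for an atomless measure $\nu$ on $\mathbb T$.

By (7), $\mu=\nu\otimes\nu$ on arcs with $0<\ell<1$. These arcs already account for all of $g=w^2/2$, so there is no mass at $\ell=0$. There is none at $\ell=1$, because $d>0$. ∎

**Theorem 2.4.** *An arc law $\mu$ is null if and only if $t(K_2,\mu)=1/6$ and $\Delta(\mu)=0$. In particular, the law of $G(5,\mu)$ determines whether $\mu$ is null.*

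*Proof.* A null law satisfies both conditions, by Theorem 2.2. Conversely, assume both, and let $\mu'$ be the restriction of $\mu$ to $\{d>0\}$. The discarded arcs meet almost every arc. Discarding them therefore leaves $d$ unchanged almost everywhere, and leaves $t(H)$ unchanged for every connected $H$ with an edge. Lemma 2.3 gives $\mu'=\nu\otimes\nu$. Now $1/6=t(K_2,\mu')=\nu(\mathbb T)^4/6$, so $\mu'$ has mass one and equals $\mu$. ∎

If $\mu_n$ is the empirical measure of $n$ arcs, then $t(H,\mu_n)$ is the proportion of maps $V(H)\to\{1,\dots,n\}$ that send every edge to a pair of distinct nonadjacent vertices. Thus $\Delta(\mu_n)$ depends only on the unlabelled intersection graph $G_n$, and we denote it by $\Delta(G_n)$.

**Corollary 2.5.** *Let $G_n$ be any circular arc graphs whose orders tend to infinity. All their subgraph densities converge to those of the RCAG if and only if their edge densities tend to $5/6$ and $\Delta(G_n)\to0$.*

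*Proof.* Represent each graph by arcs with distinct, equally spaced endpoints. Every subsequential weak limit of the empirical measures has uniform average marginal, so it is an arc law. Apply Lemma 2.1 and Theorem 2.4. ∎

### 2.4 Subgraphs on Four Vertices

We now turn to the lower bound. We perturb the uniform density on $\mathbb T^2$ while preserving $t(H)$ for the nine connected graphs on two, three or four vertices. Perturbation arguments also give lower bounds for permutation patterns (Kurečka, 2022; Crudele, Dukes and Noel, 2024). In our problem, first-order changes and fast oscillations control eight directions, and the ninth needs a separate calculation.

Identify a measure with its density on $\mathbb T^2$. For small bounded $h$,
$$t(H,1+h)=t(H,1)+\int U_Hh+Q_H(h)+O(\|h\|_\infty^3),\qquad Q_H(h)=\iint L_H(A,B)h(A)h(B). \tag{8}$$
Here $U_H(A)$ is the sum, over vertices $i$, of the integral for $t(H,1)$ with $A_i=A$ held fixed. Similarly, $2L_H(A,B)$ is the sum over ordered pairs of distinct vertices held at $A$ and $B$. Separating nonadjacent and adjacent pairs, we write
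$$L_H=M_H+\tfrac12Wq_H ,$$
where $q_H$ is the sum over ordered edges, with the factor belonging to that edge omitted.

Table 1 records three evaluations of these kernels:

1. $U_H$ as a function of the length $u$ of the complement of $A$.
2. $q_H$ for arcs of lengths $a,b$ placed end to end. Here $c=1-a-b>0$ and $\sigma=a^2+b^2$.
3. $L_H$ for two single points at distance $z\in(0,1)$, up to an additive constant. Here $r=z(1-z)$.

**Table 1.** Variations of the subgraph densities. Entries marked – are not needed. The last column defines a vector $\gamma\in\mathbb R^9$.

| $H$ | $U_H''(u)$ | $\partial_a\partial_bq_H$ | $L_H$ at two points | $\gamma_H$ |
|---|---|---|---|---|
| $K_2$ | $2$ | $0$ | $0$ | $-3$ |
| $P_3$ | $1-2u+4u^2$ | $0$ | $-r$ | $-36$ |
| $K_3$ | $3u^2$ | $6$ | $-3r$ | $-24$ |
| $K_{1,3}$ | $\frac34-3u+\frac92u^2-3u^3+\frac92u^4$ | $0$ | $-\frac12r+\frac14r^2$ | $8$ |
| $P_4$ | $\frac14-\frac13u+3u^2-\frac{10}3u^3+\frac43u^4$ | $1+c^2-\sigma$ | $-r+\frac14r^2$ | $144$ |
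| $C_4$ | $6u^2-12u^3+\frac{19}3u^4$ | $4c^2$ | $-2r+3r^2$ | $-54$ |
| paw | – | $1+2c+3c^2+\sigma$ | – | $0$ |
| $D$ | $u^2-2u^3+\frac73u^4$ | $10c^2+2\sigma$ | $-2r+3r^2$ | $72$ |
| $K_4$ | $u^4$ | $12c^2$ | $-2r+4r^2$ | $-54$ |

**One fixed arc.** Let $\phi$ be a function of the length of an arc's complement. Its integral over the arcs in an interval of length $u$ is
$$\mathcal A\phi(u)=\int_0^u(u-s)\phi(1-s)\,ds,\qquad\text{so that}\quad(\mathcal A\phi)''(u)=\phi(1-u).$$
Put $d=u^2/2$ and $\kappa=\mathcal Ad=u^2/4-u^3/6+u^4/24$. The mass of $j$ pairwise disjoint arcs in the interval is $j!\,u^{2j}/(2j)!$. Hence
$$\begin{aligned}&U_{K_2}=u^2,&&U_{K_3}=u^4/4,&&U_{K_4}=u^6/30,\\&U_{P_3}=d^2+2\kappa,&&U_{K_{1,3}}=d^3+3\mathcal A(d^2),&&U_{P_4}=2d\kappa+2\mathcal A\kappa .\end{aligned}$$

An arc avoiding two given arcs in the interval either avoids their hull or lies between them. Pairs with a given hull of length $s$ have density $(s^4/4)''=3s^2$, and disjoint pairs have density $(s^4/12)''=s^2$. Put $E(u)=\frac12\int_0^u(u-s)s^2(1-s)^2ds$. Each vertex of $C_4$ then contributes $3E+u^6/360$, and each vertex of degree two in $D$ contributes $E+u^6/360$. By the formula for $t_A(P_3)$ in (3), each vertex of degree three in $D$ contributes $7u^6/360$. Differentiating twice gives the column for $U_H''$.

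**Two arcs placed end to end.** Put $d_A=(1-a)^2/2$ and $d_B=(1-b)^2/2$. We write $\simeq$ for equality up to a function of $a$ plus a function of $b$. Then $q_H\simeq0$ for $K_2$, $P_3$ and $K_{1,3}$. Summing over the ordered edges of the other graphs gives
$$\begin{aligned}&q_{K_3}=3c^2,\qquad q_{K_4}=c^4,\qquad q_{P_4}\simeq2d_Ad_B,\qquad q_{\rm paw}\simeq c^2(d_A+d_B)+2\kappa(c),\\&q_{C_4}=8I_1,\qquad q_D=\tfrac12c^4+4I_2(a,b)+4I_2(b,a).\end{aligned}$$
Here $I_1$ is the mass of disjoint pairs $(C,C')$ with $C$ avoiding $A$ and $C'$ avoiding $B$. Likewise, $I_2$ is the mass of disjoint pairs with $C$ avoiding $A$ and $C'$ avoiding both $A$ and $B$.

Cut the circle so that $B=[0,b]$ and $A=[1-a,1]$. In both cases, the pairs with $C'$ before $C$ have mass $c^4/24$. For the remaining pairs, integrate over the initial point of $C'$ to obtain
$$I_1=\frac{c^4}{24}+\int_b^{1-a}\frac{s^2(1-s)}2ds+\frac{a^2(1-a)^2}4,\qquad I_2=\frac{c^4}{24}+\int_b^{1-a}\frac{s^2(1-a-s)}2ds .$$
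This gives the column for $\partial_a\partial_bq_H$.

**Two points.** Now let $\simeq$ denote equality up to a constant. The arcs avoiding both points have mass $m=\frac12-r$. The disjoint pairs of such arcs have mass
$$T=\frac{z^4+(1-z)^4}{12}+\frac{r^2}2\simeq-\frac r3+\frac{2r^2}3.$$
Disjoint pairs with $A\subset C$ and $B\subset C'$ have mass $r^2/4$, so inclusion–exclusion gives $I_1\simeq r^2/4$. Disjoint pairs avoiding $A$ with $B\subset C'$ have mass $(z^3(1-z)+z(1-z)^3)/6$, so $I_2\simeq-r/6+r^2/3$.

For $P_3,K_3,K_{1,3},P_4,C_4,D,K_4$, the values of $L_H$ are, up to constants,
$$m,\quad 3m,\quad 3\kappa(z)+3\kappa(1-z),\quad m+I_1,\quad 2m^2+4I_1,\quad T+m^2+4I_2,\quad 6T .$$
This completes the table.

We write $U,Q,q$ for the vectors indexed by the nine graphs. A function on $\mathbb T^2$ has *frequency* $j\ge0$ if it has the form $\operatorname{Re}(e^{2\pi ijx}\chi(y-x))$. The kernels are invariant under rotation. Hence functions of distinct frequencies are orthogonal for every $Q_H$, and $\int Uh=0$ if $h$ has nonzero frequency.

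For real trigonometric polynomials $\phi,\psi$ of mean zero, put
$$\mathcal B(\phi,\psi)=\frac1{4\pi}\iint_{a,b>0,\ a+b<1}q(a,b)\phi(a)\psi(b)\,da\,db .$$
Part (i) below uses two fast oscillations a quarter period apart, a device familiar from control theory.

**Lemma 2.6.**

*(i) Let $o_N(x,y)=\sqrt N\,[\phi(y-x)\cos2\pi Ny+\xi\,\psi(y-x)\sin2\pi Nx]$. For large integers $N$, both marginals of $o_N$ vanish. Moreover, $Q(o_N)\to\xi\mathcal B(\phi,\psi)$, uniformly for bounded $\xi$.*

*(ii) Let $V\subset\mathbb R^9$ be spanned by the vectors $\mathcal B(\phi,\psi)$ and $\int Uk$, where $k$ is a smooth periodic function of $y-x$ with mean zero. Then $V\supset\gamma^\perp$.*

*Proof.* (i) The marginals vanish once $N$ exceeds the degrees of $\phi$ and $\psi$. Rotating a fixed arc by $\eta$ changes its adjacency to a uniform arc with probability $O(\eta)$. So $M_H$ and $q_H$ are periodic and Lipschitz in the relative position of $A$ and $B$, uniformly in their lengths $a,b$.

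For the mixed term of $Q_H(o_N)$, let $z\in(0,1)$ be the anticlockwise distance from the terminal point of $A$ to the initial point of $B$. Then $W=1$ exactly when $a+b+z<1$. The function $\Phi(z)=\iint L_H\phi(a)\psi(b)\,da\,db$ is therefore Lipschitz on $(0,1)$, with
$$\Phi(0+)-\Phi(1-)=2\pi\mathcal B_H(\phi,\psi).$$
The mixed term equals $\xi N\int_0^1\Phi(z)\sin2\pi Nz\,dz$. By integration by parts and the Riemann–Lebesgue lemma, it tends to $\xi\mathcal B_H(\phi,\psi)$.

For the other two terms, let $z$ be the distance between the two terminal points or the two initial points. The condition $W=1$ becomes $b<z<1-a$ or $a<z<1-b$, respectively. Each term is a bounded multiple of $N\int_0^1\tilde\Phi(z)\cos2\pi Nz\,dz$ for a fixed Lipschitz function $\tilde\Phi$. Integration by parts now gives no boundary term, so the limit is zero.

(ii) Let $\beta\perp V$. Then $\beta\cdot U$ is constant. Also, the function $(\beta\cdot q)\mathbf 1_{a+b<1}$ on the unit square is orthogonal to all products of mean-zero functions. It is thus almost everywhere a function of $a$ plus a function of $b$. Consequently,
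$$\beta\cdot U''=0,\qquad\beta\cdot\partial_a\partial_bq=0. \tag{9}$$

Table 1 shows that $\gamma$ solves (9). Consider a solution with $\beta_{P_4}=0$. The functions $c,\sigma,1,c^2$ are linearly independent, and their coefficients give, in turn,
$$\beta_{\rm paw}=0,\quad\beta_D=0,\quad\beta_{K_3}=0,\quad\beta_{C_4}=-3\beta_{K_4}.$$
The coefficient of $u^3$ gives $\beta_{K_{1,3}}=12\beta_{K_4}$, and that of $u^4$ then gives $36\beta_{K_4}=0$. The coefficients of $u$ and $1$ finally give $\beta=0$. So every solution of (9) is a multiple of $\gamma$, which proves (ii). ∎

**Lemma 2.7.** *There are smooth functions $h_1,h_2$ on $\mathbb T^2$, of frequencies $1$ and $2$, such that $\gamma\cdot Q(h_1)>0>\gamma\cdot Q(h_2)$. Each has two equal marginals, and neither is a function of $x$ plus a function of $y$.*

*Proof.* Let $\chi$ be a smooth probability density on $\mathbb T$ supported in $(0,\eta)$. Put
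$$h_j(x,y)=\chi(y-x)\cos2\pi jx+e_j(y),\qquad e_j(y)=\cos2\pi jy-\int\chi(\ell)\cos2\pi j(y-\ell)\,d\ell .$$
Both marginals equal $\cos2\pi j(\cdot)$. The first summand is nonzero and vanishes outside a thin diagonal band, so it is not a function of $x$ plus a function of $y$.

As $\eta\to0$, we have $e_j\to0$ uniformly, while the first summand concentrates on single points. By Table 1, the kernel of $\gamma\cdot Q$ at two points is $32r-124r^2$ plus a constant. For $\omega=2\pi j$,
$$\int_0^1r\cos\omega z\,dz=-\frac2{\omega^2},\qquad\int_0^1r^2\cos\omega z\,dz=-\frac{24}{\omega^4}.$$
Bounded convergence now gives
$$\gamma\cdot Q(h_j)\longrightarrow\frac12\int_0^1(32r-124r^2)\cos2\pi jz\,dz=\frac{93-8\pi^2j^2}{\pi^4j^4}.$$
Since $8\pi^2<93<32\pi^2$, any sufficiently small $\eta$ works. ∎

We will use the Poincaré–Miranda theorem (see Kulpa, 1997). It states that a continuous map from a box in $\mathbb R^n$ to $\mathbb R^n$ has a zero if, for each $i$, its $i$th coordinate has opposite signs on the two faces normal to the $i$th axis.

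**Theorem 2.8.** *For every $\eta\in(0,1)$, there is a smooth probability density $f\not\equiv1$ on $\mathbb T^2$, with uniform marginals and $\|f-1\|_\infty<\eta$, such that $G(4,f)$ has exactly the null law.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\gamma^\perp$, and identify $\gamma^\perp$ with $\mathbb R^8$. For $s\in[0,\pi/2]$ and $\zeta\in[-1,1]^8$, put
$$h^s=h_1\cos s+h_2\sin s,\qquad v=\zeta-\Pi Q(h^s).$$
By Lemma 2.6(ii), applied to a basis of $\gamma^\perp$, there are finitely many fixed pairs $(\phi_i,\psi_i)$, $i=1,2,\dots$, such that
$$v=\int Uk_v+\sum_i\xi_i(v)\mathcal B(\phi_i,\psi_i),$$
with $k_v$ and $\xi_i(v)$ linear in $v$.

Let $h$ be $h^s$ plus the sum over $i$ of the oscillations of Lemma 2.6(i), with data $(\phi_i,\psi_i,\xi_i(v))$ and frequency $iN$. For $N>2$, all the frequencies involved are distinct and nonzero. Hence $\int Uh=0$, and, uniformly in $(s,\zeta)$,
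$$\int Uk_v+Q(h)\longrightarrow\zeta+(\mathrm{Id}-\Pi)Q(h^s)\qquad(N\to\infty).$$
The component of this limit in $\gamma^\perp$ is $\zeta$. By Lemma 2.7, its component along $\gamma$ is positive at $s=0$ and negative at $s=\pi/2$. So the limit satisfies the Poincaré–Miranda conditions strictly. Fix $N$ so large that the left side does too, and that the oscillations have zero marginals.

Now put $f=1+\varepsilon h+\varepsilon^2k_v$. For small $\varepsilon>0$, this is a smooth positive probability density with equal marginals. By (8), the continuous map
$$(s,\zeta)\longmapsto\varepsilon^{-2}\big(t(H,f)-t(H,1)\big)_H$$
converges uniformly to $\int Uk_v+Q(h)$ as $\varepsilon\to0$. It therefore has a zero for every small $\varepsilon$. At that zero, $G(4,f)$ has the null law.

It remains to check that $f$ is not null. Its marginals are $1+\varepsilon\rho$, where $\rho$ is the marginal of $h^s$. If $f$ were their product, then $h(x,y)-\rho(x)-\rho(y)$ would be $O(\varepsilon)$ uniformly. But this function does not depend on $\varepsilon$, and Lemma 2.7 shows that its component of frequency $1$ or $2$ is nonzero. By compactness, its norm is bounded away from zero over all $(s,\zeta)$. So $f$ is not null for small $\varepsilon$.

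Finally, standardize $f$. The resulting density is smooth, has uniform marginals, and tends uniformly to $1$ as $\varepsilon\to0$. ∎

### 2.5 Degree of a Vertex

The degree distribution determines the densities of stars of every size, so Theorem 2.8 does not cover it. We preserve it by a different construction, in which we prescribe $w$ directly.

**Theorem 2.9.** *For every $\eta\in(0,1)$, there is a smooth probability density $f\not\equiv1$ on $\mathbb T^2$, with uniform marginals and $\|f-1\|_\infty<\eta$, under which $1-d(A)$ has distribution function $F^*$.*

*Proof.* Let $\phi$ be smooth, odd, of period one, and zero near the integers. For an integer $j\ge1$, define on the strip $x\le y\le x+1$
$$v(x,y)=\phi(y-x)\cos2\pi j(x+y),\qquad\tau(x,y)=y-x+\varepsilon v(x,y).$$
Then $\tau(y,x+1)=1-\tau(x,y)$, and $\tau_x<0<\tau_y$ for small $\varepsilon$. For $r\in[0,1]$, write the level curve $\tau=r$ as $y=Y(x,r)$, and put
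$$J(r)=-\int_0^1\tau_x(x,Y(x,r))\,dx .$$

The function $J$ is smooth in $(r,\varepsilon)$, and equals $1$ for $r$ near $0$ or $1$. Along a level curve, $-\tau_x\,dx=\tau_y\,dy$. Applying the map $(x,y)\mapsto(y,x+1)$ therefore shows that $J(1-r)=J(r)$. Since $\int_0^1v_x(x,x+r)\,dx=0$, we also have $J=1+O(\varepsilon^2)$, and hence $1/J=2-J+O(\varepsilon^4)$.

A change of variables gives $\int_0^1J=-\iint\tau_x\tau_y=1-\varepsilon^2\iint v_xv_y$, with integrals over one period of the strip. Thus
$$\int_0^1\frac{dr}{J(r)}=1+\frac{\varepsilon^2}2\int_0^1\big(4\pi^2j^2\phi^2-\phi'^2\big)+O(\varepsilon^4). \tag{10}$$

Fix an admissible $\phi_0\ne0$, and take $j$ so large that the integral on the right is positive for $\phi_0$. Then take an admissible $\phi_1$ oscillating so fast that the integral is negative. The two functions are not proportional, so the segment between them avoids zero. The estimate (10) is uniform on this segment. For every small $\varepsilon$, the intermediate value theorem therefore gives a nonzero $\phi$ on it with $\int_0^1dr/J=1$.

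For this choice, put
$$\Gamma(r)=\int_0^r\frac{ds}{J(s)},\qquad w=\Gamma(\tau),\qquad f=-\partial_x\partial_y\big(w^2/2\big).$$
Since $\Gamma(1-r)=1-\Gamma(r)$, we have $w(y,x+1)=1-w(x,y)$. Near both edges of the strip, $w=y-x$ and $f=1$. So $f$ is smooth on $\mathbb T^2$, and it tends uniformly to $1$ as $\varepsilon\to0$. Its marginals are $-(ww_x)(x,x+1)=1$ and $(ww_y)(y-1,y)=1$.

Integrating $f$ shows that the arcs in $(x,y)$ have mass $w(x,y)^2/2$. Hence
$$d([x,y])=\tfrac12\big(1-w(x,y)\big)^2 .$$
Moreover, under $f$,
$$P(\tau\le r)=-\int_0^1(ww_x)(x,Y(x,r))\,dx=\Gamma(r)\Gamma'(r)J(r)=\Gamma(r).$$
So $w$ is uniform on $[0,1]$, and $1-d$ has distribution function $F^*$.

If $f\equiv1$, then $w=y-x$, so $\tau$ is a function of $y-x$. This is impossible because $\phi\ne0$. ∎

## 3 Tests for Randomness

Given observations $\theta_1,\dots,\theta_{2n}$, let $\mu_n$ be the empirical measure of the arcs $A_j=[\theta_{2j-1},\theta_{2j}]$, and let $G_n$ be their intersection graph. Suppose that the observations are stationary with a continuous marginal, and that the sequence $(A_j)$ is ergodic. Then $\mu_n$ converges weakly, almost surely, to the law $\mu$ of $A_1$. By Lemma 2.1,
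$$t(H,\mu_n)\to t(H,\mu)\quad\text{almost surely, for every }H. \tag{11}$$
Here $\mu$ is null exactly when $\theta_1$ and $\theta_2$ are independent.

### 3.1 Edge Probability and Degree Distribution Tests

**Corollary 3.1.** *For each of the following properties, there is a stationary Markov chain on $\mathbb T$ that has the property almost surely. The chain has a uniform marginal, a smooth positive transition density, and dependent consecutive observations.*

*(i) Every induced subgraph on at most four vertices has the same limiting density in $G_n$ as in the RCAG.*

*(ii) The edge density of $G_n$ tends to $5/6$, and the empirical distribution function of its normalized degrees tends uniformly to $F^*$.*

*Proof.* Use the function $f$ of Theorem 2.8 or Theorem 2.9 as a transition density, and start from the uniform distribution. The chain is stationary because $f$ has uniform marginals. It is mixing because $f$ is bounded below, so (11) applies. This proves (i).

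For (ii), apply (11) to stars. Their densities are the moments of the empirical distribution of $(n-1-\deg v)/n$. Thus the normalized degrees converge in distribution to $F^*$, whose mean is $5/6$. Since $F^*$ is continuous, the distribution functions converge uniformly. ∎

**Remark 3.2.** Suppose instead that the pairs $(\theta_{2j-1},\theta_{2j})$ are drawn independently from the density of Theorem 2.8. Divide the vertices, independently of the data, into disjoint groups of at most four. The induced subgraphs then have exactly their null joint law. Every test based on them has power equal to its size, at every sample size. The RCAG-EP test, applied to a number of observations divisible by four, is of this form with groups of two.

Corollary 3.1, in contrast, concerns limiting values. It does not determine the power of tests that respond to finer fluctuations, such as RCAG-DD with its Hellinger distance on integer degrees.

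### 3.2 Five-Vertex Test

Theorem 2.4 suggests the following test.

**Algorithm 1 (five-vertex test at level $\alpha\in(0,1)$).**

1. Build $G_n$ from the arcs $A_j=[\theta_{2j-1},\theta_{2j}]$, $1\le j\le n$.
2. Compute $S_n=|\Delta(G_n)|+\big(t(K_2,\mu_n)-\frac16\big)^2$, using (1).
3. Let $C_{n,\alpha}$ be the $(1-\alpha)$-quantile of $S_n$ for i.i.d. uniform observations.
4. Reject randomness if $S_n>C_{n,\alpha}$.

**Theorem 3.3.** *The test has level at most $\alpha$ for i.i.d. observations from any continuous circular distribution. Its power tends to one against every stationary sequence with a continuous marginal for which $(A_j)$ is ergodic and $\theta_1,\theta_2$ are dependent.*

*Proof.* By standardizing, the null law of $G_n$ does not depend on the marginal. This gives the level. Under the null hypothesis, (11) and Theorem 2.4 give $S_n\to0$ almost surely, so $C_{n,\alpha}\to0$. Under the stated alternatives, $S_n$ converges almost surely to $\Delta(\mu)+(t(K_2,\mu)-1/6)^2$. This limit is positive by Theorems 2.2 and 2.4. ∎

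## 4 Concluding Remarks

For arcs whose endpoints have continuous marginals, five is the least number of vertices whose graph law characterizes i.i.d. endpoints. The corresponding number for rank patterns and independence is four. The edge probability and the limiting degree distribution can both take their null values for a dependent Markov chain, while the edge probability together with $\Delta$ detects every departure from a null arc law.

By (11), limiting subgraph densities depend only on the law of one arc. Detecting dependence at longer lags through these densities therefore requires other pairings of the observations. We have not settled whether the degree distribution and the four-vertex densities together characterize null laws, since our two counterexamples are constructed separately. The finite-sample power of the five-vertex test also remains to be studied.
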